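# Near-Optimal State Reduction of Latent Tree Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Song et al. (2013) approximate a misspecified latent tree graphical model by a hierarchical low rank tensor. The squared Frobenius error is within a factor $d$ of optimal, where $d$ is the number of edges. The tensor need not be a distribution, and it can miss almost all of the probability mass. We show how to return an actual graphical model with the prescribed number $k$ of hidden states. For fixed $k$ and an arbitrary input distribution, we obtain the factor $1+\epsilon$, up to an arbitrarily small additive term, in (*i*) squared Hellinger distance and (*ii*) squared Frobenius norm. We also obtain (*iii*) the optimal total variation distance up to $\epsilon$. The results extend from trees to latent variable Bayesian networks of bounded treewidth.

The running time is polynomial in case (*ii*) and $\exp(\log^{O(k)}d)$ in the other two cases. Under the randomized exponential time hypothesis, we prove that these two cases require time $\exp(\log^{\Omega(k)}d)$, even for hidden Markov models and even for much larger approximation factors.

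## 1. Introduction

Latent tree graphical models are often fitted with fewer hidden states than the data require. Song et al. (2013, Theorem 5) analyze this situation in the class $\mathcal H(\mathcal T,k)$ of tensors with rank at most $k$ across every edge of a tree $\mathcal T$. Provided that certain marginalizations of the input $P$ preserve rank, they find $Q\in\mathcal H(\mathcal T,k)$ with

$$\|P-Q\|_F^2\le d\min_{Q'\in\mathcal H(\mathcal T,k)}\|P-Q'\|_F^2. \tag{1}$$

Successive singular value decompositions give the same factor (Grasedyck, 2010; Oseledets, 2011). Mahankali et al. (2022) reach $1+\epsilon$ with a rank that grows with $d$, or, on chains, in time exponential in a polynomial of $d$. The closest work is by Cedillo Vayson de Pradenne & Cotler (2026). They obtain the factor $(r+1)/(r+1-k)$ with rank $r\ge k$ on chains. They also give an additive approximation scheme at rank $k$ on trees, for fixed rank, degree and mode size.

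These results concern signed tensors and Euclidean error, which can say little about probabilities. Take $m$ binary variables, $d\le 2m$ and $k=1$. Let $P$ be the uniform distribution mixed with a point mass at $0$ of weight $a=2^{-m/4}$. The minimum in (1) is at most $2^{-m}$. Thus any rank one $Q$ satisfying (1) has $Q(0)\sim a$ and $|Q(e_i)|=O(\sqrt m\,2^{-m/2})$, and

$$\sum_x|Q(x)|=|Q(0)|\prod_i\big(1+|Q(e_i)/Q(0)|\big)\sim a.$$

So $Q$ has vanishing mass, nearly all of it on one point, although the uniform distribution is within total variation $a$ of $P$.

Query algorithms with total variation guarantees assume a low rank input and do not return a $k$-state model (Kakade et al., 2023; Liu & Moitra, 2024). Order reduction by nonnegative factorization returns such a model, but without a global guarantee (Finesso et al., 2010). We know of no earlier approximation scheme for the closest $k$-state model whose running time is subexponential in $d$.

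Our first contribution is such a scheme (Theorem 5). Let $\mathcal L$ be the class of $k$-state models on the given graph. For every distribution $P$, we find conditional probability tables (CPTs) of a model $Q\in\mathcal L$ with

$$H^2(P,Q)\le(1+\epsilon)\min_{\mathcal L}H^2(P,\cdot)+\gamma\qquad\text{or}\qquad \mathrm{TV}(P,Q)\le\min_{\mathcal L}\mathrm{TV}(P,\cdot)+\epsilon .$$

No rank or conditioning assumption is made, no hidden states are added, and the graph may have loops. Theorem 6 gives the counterpart for the objective in (1). Unlike (1), these results fix $k$, carry an additive term, and compare with $\mathcal L$ rather than with signed tensors.

Our second contribution is a lower bound (Theorem 7). It shows that the running time $\exp(\log^{\Theta(k)}d)$ is optimal for both statistical distances.

The compression sweep of §3.2, and its combination with a dynamic program, come from Cedillo Vayson de Pradenne & Cotler (2026). They go back to Liberty (2013) and to Schuch & Cirac (2010) and Aharonov et al. (2010), respectively. That method needs competitors of low rank. Statistical distances involve entrywise powers of the competitors, whose ranks are unbounded. We therefore summarize a partial model by a function on the simplex of hidden states, and bound the number of essentially different such functions.

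## 2. Background

**Latent variable networks.** Fix a directed acyclic graph on $d+1$ variables, each with a prescribed number of states. Observed variables have $n\ge2$ states and no children. Each choice of CPTs gives a marginal distribution of the observed variables, and $\mathcal L$ is the set of these marginals.

A *decomposition tree* $\mathcal D$ (Darwiche, 2001) is a rooted binary tree with one leaf for the CPT of each variable. It has $2d+1$ nodes. The *separator* of a node $v$ is the set of variables occurring both in a CPT below $v$ and in a CPT elsewhere. We say that $\mathcal D$ has *width* $k$ if:

- each hidden variable's CPT has at most $k^2$ entries;
- at every node other than a hidden leaf, the separator has at most $k$ joint states.

A latent tree with $k$ hidden states has width $k$, whatever its degrees. To see this, at each hidden variable join the decomposition trees of its children one at a time, and then join its own CPT. The width is also bounded whenever the moral graph has bounded treewidth and the hidden variables have boundedly many states. In that case, attach each CPT to a bag containing its variables and make the tree binary.

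**Networks as tensors.** Each leaf of $\mathcal D$ is a tensor mode, of size $n$ if observed and size 1 if hidden. At a node $v$, let $x$ index the modes below $v$, $y$ the other modes, and $z$ the separator states. The matricization of $Q\in\mathcal L$ at $v$ is

$$Q(x,y)=\sum_zF(x,z)\,b(y,z),\qquad F,b\ge0,\quad \sum_xF(x,z)\le1,\quad\sum_yb(y,z)\le1. \tag{2}$$

Here $F$ is the product of the CPTs below $v$, summed over their hidden variables outside the separator. The matrix $b$ is defined likewise from the other CPTs. To get the inequalities, bound the CPTs of separator variables by 1 and sum the rest in reverse topological order. A choice of CPTs below $v$ is a *partial model*, and we denote it by its matrix $F$.

**Distances.** We write $\|\cdot\|$ for the Frobenius norm and take powers entrywise, with $0^s=0$. Let $H^2(P,Q)=\frac12\|\sqrt P-\sqrt Q\|^2$ and $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$. Recall that

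$$H^2\le \mathrm{TV}\le\sqrt{1-(1-H^2)^2}. \tag{3}$$

**Access to the input.** We may query marginal probabilities of $P$, and hence sample from its conditionals. Such queries take polynomial time when $P$ is given by the factors of a hierarchical decomposition of any rank. With independent samples alone, even the correctly specified problem contains learning parity with noise (Mossel & Roch, 2005). Upper bounds count operations in exact arithmetic, including elementary functions and eigendecompositions. Implied constants may depend on $k$.

## 3. Hierarchical Low Rank Structure

We use exponents $s=\frac12+it$ with $|t|\le\omega$. For $p,q\ge0$, integrating the derivative of $u^s$ gives

$$|p^s-q^s|\le2|s|\,|\sqrt p-\sqrt q|\le2(1+\omega)\sqrt{|p-q|}. \tag{4}$$

### 3.1. Matricizations of Entrywise Powers

Let $\Delta$ be the probability simplex in $\mathbb R^k$. In (2) we pad $F$ and $b$ to $k$ columns with zeros. Write $b(y,\cdot)=m_y\beta_y$ with $\beta_y\in\Delta$. Then

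$$Q^s(\cdot,y)=m_y^s\,(F\beta_y)^s,\qquad\sum_ym_y\le k. \tag{5}$$

The next proof uses polynomials on dyadic cells, as is standard for hierarchical matrices (Hackbusch, 1999).

**Theorem 1** *For $0<\delta<1/2$ there is a linear space $\mathcal V$ of functions on $\Delta$, of dimension $R=O((\omega+\log(1/\delta))^{2k})$, with the following property. Let $|t|\le\omega$, and let $F\ge0$ have $k$ columns, each with sum at most 1. Then some vector function $f$ with coordinates in $\mathcal V$ satisfies*

$$\|(F\beta)^s-f(\beta)\|\le\delta\quad\text{for all }\beta\in\Delta .$$

*Consequently, for $Q\in\mathcal L$, the matricization of $Q^s$ at each node is within $\sqrt k\,\delta$ of rank $R$.*

**Proof** The entries of $F$ sum to at most $k$. By scaling each row, it suffices to approximate $(q\cdot\beta)^s$ within $\delta/\sqrt k$ for every $q\in\Delta$.

Add $2^{-\ell}$ to each coordinate of $\beta$ to obtain $\beta'$. By (4), some $\ell=O(\omega+\log(1/\delta))$ makes the resulting error at most $\delta/(2\sqrt k)$. Split $[2^{-\ell},2]^k$ into $(\ell+1)^k$ products of dyadic intervals. On a cell with center $c$ we have $|\beta'_z-c_z|\le c_z/3$. Since $q\ge0$,

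$$q\cdot\beta'=(q\cdot c)(1+u),\qquad |u|\le1/3,\qquad 0<q\cdot c\le2,$$

where $u$ is affine in $\beta$.

On the open unit disc, $(1+u)^s$ is analytic and bounded by $\sqrt2e^{\pi\omega/2}$. By Cauchy's estimates, its Taylor polynomial of degree $m$ approximates $(q\cdot\beta')^s$, after multiplication by $(q\cdot c)^s$, within $e^{\pi\omega/2}3^{-m}$. This is at most $\delta/(2\sqrt k)$ for some $m=O(\omega+\log(1/\delta))$. Let $\mathcal V$ consist of the functions that are polynomials of degree at most $m$ on each cell. Its dimension is at most $(\ell+1)^k(m+1)^k$.

The matrix with columns $m_y^sf(\beta_y)$ has rank at most $R$, so (5) gives the last claim. At a hidden leaf the matricization has only one row. ■

### 3.2. Hierarchical Compression

Let $T$ be a tensor of norm 1 and let $r\ge1$. Visit the nodes of $\mathcal D$ in postorder, taking the child with more leaves first. At node $v$ we apply a contraction $C_v:\mathcal X_v\to\mathbb C^r$, that is, a linear map of operator norm at most 1. Here $\mathcal X_v$ is the mode space at a leaf and $\mathbb C^r\otimes\mathbb C^r$ at an internal node.

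Put $W_v=C_v$ at a leaf, and $W_v=C_v(W_u\otimes W_w)$ at a node with children $u,w$. Let $\Gamma=W_{\rm root}$, and let $\Gamma_v$ be the composition of all maps applied before $v$. We regard $\Gamma_vT$ as a matrix with rows indexed by $\mathcal X_v$.

To choose $C_v$, let $\widehat G_v\succeq0$ be within $\zeta$ of $G_v=(\Gamma_vT)(\Gamma_vT)^*$ in trace norm. Let its eigenvalues be $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros, and its unit eigenvectors $u_j$. For $j\le r$, row $j$ of $C_v$ is $\sqrt{1-\lambda_{r+1}/\lambda_j}\;u_j^*$, or zero if $\lambda_j=0$. Define the surrogate error

$$\sigma(S)=\tfrac12(1+\|S\|^2)-\operatorname{Re}\langle\Gamma T,\Gamma S\rangle .$$

The following is a relative error form of the compression bound of Cedillo Vayson de Pradenne & Cotler (2026).

**Theorem 2** *If the matricization of $S$ at every node is within $\delta'$ of rank $R$, then*

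$$\left|\tfrac12\|T-S\|^2-\sigma(S)\right|\le\sqrt{R/r}\;\sigma(S)+(2d+1)\big(\sqrt{2R\zeta}\,\|S\|+\delta'\big).$$

**Proof** Let $E_v=(I-C_v^*C_v)^{1/2}$ and $L_v=E_v\Gamma_v$. Telescoping gives, for all tensors $X,Y$,

$$\langle X,Y\rangle=\langle\Gamma X,\Gamma Y\rangle+\sum_v\langle L_vX,L_vY\rangle.$$

So the left side of the claim is at most $\sum_v|\langle L_vT,L_vS\rangle|$. The same identity gives

$$\sigma(S)=\tfrac12\|\Gamma(T-S)\|^2+\tfrac12\sum_v\big(\|L_vT\|^2+\|L_vS\|^2\big)\ge\sum_v\|L_vT\|\,\|L_vS\|. \tag{6}$$

The eigenvalues of $E_v\widehat G_vE_v$ are $\min(\lambda_j,\lambda_{r+1})$. Thus $\|L_vT\|_{\rm op}^2\le\lambda_{r+1}+\zeta$ and $\|L_vT\|^2\ge r\lambda_{r+1}-\zeta$. It follows that $\|L_vT\|_{\rm op}\le\|L_vT\|/\sqrt r+\sqrt{2\zeta}$.

Each node visited before $v$ lies below $v$ or in a disjoint subtree. Hence $L_v$ acts by separate contractions on the two sides of the matricization at $v$, and $L_vS$ is within $\delta'$ of rank $R$. Splitting $L_vS$ into its best rank $R$ approximation and the remainder gives

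$$|\langle L_vT,L_vS\rangle|\le\sqrt R\,\|L_vT\|_{\rm op}\|L_vS\|+\delta'.$$

Sum over $v$ and apply (6). ■

## 4. Optimization Problem

Let $\mathscr S$ be a finite set of exponents $\frac12+it$ with $|t|\le\omega$. Given weights $w_s\ge0$ with sum at most 1, we consider

$$\min_{Q\in\mathcal L}D(Q),\qquad D(Q)=\tfrac12\sum_{s\in\mathscr S}w_s\|P^s-Q^s\|^2. \tag{7}$$

All the tensors $P^s$ and $Q^s$ have norm 1.

### 4.1. Statistical Distances

The single exponent $s=\frac12$ gives $H^2$. For total variation we use a known feature map (Fuglede, 2005; Vedaldi & Zisserman, 2012), in the following form.

**Theorem 3** *For $0<\epsilon<1/2$, there are exponents and weights with $\omega=O(1/\epsilon)$ and $|\mathscr S|=O(\epsilon^{-2})$ such that $|D(Q)-\mathrm{TV}(P,Q)|\le\epsilon/4$ for all distributions $P,Q$.*

**Proof** Let $\Lambda=2\log(16/\epsilon)$, and let $\psi$ be the periodic extension of $e^{-|\ell|/2}$ from $[-\Lambda,\Lambda]$. Its Fourier series is $\sum_{j\in\mathbb Z}w_j\cos(t_j\ell)$, where

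$$t_j=\frac{\pi j}{\Lambda},\qquad w_j=\frac{1-(-1)^je^{-\Lambda/2}}{2\Lambda(1/4+t_j^2)}>0,\qquad\sum_jw_j=\psi(0)=1.$$

For $p,q>0$ and $\ell=\log(p/q)$, we have $\min(p,q)=\sqrt{pq}\,e^{-|\ell|/2}$. This equals $\sqrt{pq}\,\psi(\ell)$ when $|\ell|\le\Lambda$. Otherwise the two differ by at most $\sqrt{pq}\le e^{-\Lambda/2}(p+q)$.

Since $\mathrm{TV}=1-\sum\min(P,Q)$, the sum (7) over all exponents $\frac12+it_j$ is within $\epsilon/8$ of $\mathrm{TV}$. Dropping the terms with $|j|>J=\lceil4\Lambda/\epsilon\rceil$ changes it by at most $4\Lambda/(\pi^2J)\le\epsilon/8$. ■

### 4.2. Decomposition Algorithm

Set $\delta=\gamma/(Cnd)$ for a large constant $C=C(k)$. Take $R$ from Theorem 1, and let

$$r=\lceil9R/\epsilon^2\rceil,\qquad\zeta=\delta^2/(2R),\qquad g=\lceil4(1+\omega)^2(d+1)(n+k^2)/\delta^2\rceil .$$

A *grid* vector or table has entries that are multiples of $1/g$. Compressing $T=P^s$ gives maps $W_v^{(s)}$ and $\Gamma^{(s)}$. The surrogate for (7) is

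$$\Sigma(Q)=\sum_sw_s\big(1-\operatorname{Re}\langle\Gamma^{(s)}P^s,\Gamma^{(s)}Q^s\rangle\big).$$

The *signature* of a partial model $F$ at $v$ is the function

$$\phi_F(s,\beta)=W_v^{(s)}(F\beta)^s\in\mathbb C^r,\qquad s\in\mathscr S,\ \beta\in\Delta.$$

To *prune* a list, estimate each signature within $\delta$ at every $s$ and every grid point $\beta$. Then scan the list. Discard a member if, at all these arguments, its estimates are within $5\delta$ of those of one member already kept.

**Algorithm 1** *reduce*$(P,\mathcal D,\epsilon,\gamma)$

**Input:** query access to $P$, a decomposition tree of width $k$, and an objective (7).
**Output:** the CPTs of a model $Q\in\mathcal L$.

1. For each $s\in\mathscr S$, compress $P^s$ and estimate $\Gamma^{(s)}P^s$ within $\delta$.
2. At each hidden leaf, list all grid CPTs.
3. At each observed leaf, build grid CPTs one row at a time, with unfilled rows zero and column sums at most 1. After each row, group the tables by their column sums and prune each group. At the end, retain the tables whose columns sum to 1.
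4. At each internal node, combine the two children's lists in all pairs and prune.
5. Return the member of the root list with the least estimated $\Sigma$.

**Theorem 4** *Suppose the estimates have the stated accuracy and $F$ is discarded in favor of $F'$. Replacing $F$ by $F'$ in any model $Q$ that extends $F$ gives a model $Q'\in\mathcal L$ with $|\Sigma(Q)-\Sigma(Q')|\le9\sqrt k\,\delta$.*

**Proof** The two signatures differ by at most $7\delta$ at grid points. Each $\beta\in\Delta$ is within $k/g$ of a grid point in $\ell_1$. By (4), moving to that point changes a signature by at most $\delta$. So the signatures differ by at most $9\delta$ everywhere.

In step 3, equality of column sums ensures that the replacement leaves a valid CPT. Signatures are sums over rows, so the same bound holds for the completed tables. In both steps 3 and 4, the matrix $b$ in (2) is unchanged. The map $\Gamma^{(s)}$ is $W_v^{(s)}\otimes I$ followed by a contraction. Therefore (5) gives

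$$\|\Gamma^{(s)}(Q^s-Q'^s)\|^2\le\sum_ym_y\|\phi_F(s,\beta_y)-\phi_{F'}(s,\beta_y)\|^2\le81k\delta^2 .$$

Since $\|\Gamma^{(s)}P^s\|\le1$, the claim follows. ■

## 5. Analysis of the Decomposition

### 5.1. Approximation Guarantee

**Theorem 5** *Fix $k$. Consider a latent tree with $d$ edges and $k$ hidden states, or more generally a network on $d+1$ variables given with a decomposition tree of width $k$. Let $P$ be any distribution of the observed variables, and let $\epsilon,\gamma\in(0,1/2)$. With probability at least $0.9$, one can compute the CPTs of a model $Q\in\mathcal L$ with either of the following guarantees.*

*(a) $H^2(P,Q)\le(1+\epsilon)\min_{\mathcal L}H^2(P,\cdot)+\gamma$, in time $\exp O\big(\epsilon^{-2}\log^{4k+1}(nd/\gamma)\big)$.*

*(b) $\mathrm{TV}(P,Q)\le\min_{\mathcal L}\mathrm{TV}(P,\cdot)+\epsilon$, in time $\exp O\big(\epsilon^{-4}(\epsilon^{-1}+\log nd)^{4k+1}\big)$.*

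**Proof** Assume that all estimates have the stated accuracy. Their cost and the running time are treated in §5.2 and §5.3.

Let $Q_*$ minimize (7). Round its CPTs to grid CPTs, changing each entry by at most $1/g$. This changes the distribution by at most $(d+1)(n+k^2)/g$ in $\ell_1$. By (4), it changes $\Sigma$ by at most $\delta$.

Follow the rounded model through steps 3 and 4. Whenever its current part is discarded, make the replacement of Theorem 4. A replacement at $v$ affects only CPTs below $v$, so parts already selected in disjoint subtrees stay in their lists. After $O(nd)$ replacements, we reach a member of the root list. Step 5 estimates $\Sigma$ within $3\delta$. Hence the output satisfies

$$\Sigma(Q)\le\Sigma(Q_*)+O(nd\delta).$$

Theorems 1 and 2 give $|D-\Sigma|\le(\epsilon/3)\Sigma+O(d\delta)$ throughout $\mathcal L$. Thus

$$D(Q)\le\frac{1+\epsilon/3}{1-\epsilon/3}D(Q_*)+O(nd\delta)\le(1+\epsilon)D(Q_*)+\gamma .$$

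Taking $\mathscr S=\{\frac12\}$ proves (a). For (b), use the objective of Theorem 3 and run the algorithm with parameters $(\epsilon/8,\epsilon/4)$. As $D\le2$, the output minimizes $D$ within $\epsilon/2$, and hence minimizes $\mathrm{TV}$ within $\epsilon$. ■

### 5.2. Computational Complexity

We bound the size of a pruned list. Measure signatures by their maximum norm over $s$ and grid points $\beta$. They have norm at most 1, and the signatures of kept members are more than $3\delta$ apart.

By Theorem 1, each signature is within $\delta$ of a fixed real linear space of dimension at most $2rR|\mathscr S|$. The approximants lie in a ball of radius 2 and are more than $\delta$ apart. Comparing volumes bounds their number by

$$M=(1+4/\delta)^{2rR|\mathscr S|}=\exp O\Big(|\mathscr S|\,\epsilon^{-2}\big(\omega+\log(nd/\gamma)\big)^{4k+1}\Big).$$

There are at most $(g+1)^{k^2}$ grid CPTs at a hidden leaf. There are at most $(g+1)^k$ rows, column sum vectors, and grid points. So the number of estimates and all other work are polynomial in $M$. We show next that the cost of each estimate is also polynomial in $M$, which gives the times in Theorem 5.

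### 5.3. Sample Complexity

Let $Y$ be a contraction with $p$ rows and columns $Y(x)$, and let $\pi$ be a distribution. Since $|\pi(x)^{s-1}|^2=1/\pi(x)$, a sample $x\sim\pi$ satisfies

$$\mathbb E\,[Y(x)\pi(x)^{s-1}]=Y\pi^s,\qquad\mathbb E\,\|Y(x)\pi(x)^{s-1}\|^2\le\|Y\|^2\le p. \tag{8}$$

This estimates $\Gamma^{(s)}P^s$. It also estimates signatures. Message passing on $\mathcal D$ computes the mass $a\le1$ of $F\beta$, and evaluates and samples $\pi=F\beta/a$. We multiply the estimate by $a^s$, or return zero if $a=0$. Columns of $W_v^{(s)}$ are computed from its recursion.

It remains to estimate $G_v$. Write $\Gamma_v=Y\otimes I$, where $Y$ acts on the leaves visited up to and including the visit to $v$. Each maximal completed subtree outside that of $v$ is the larger sibling of $v$ or of an ancestor of $v$. There are therefore $h\le\log_2(d+1)$ such subtrees, and $Y$ has $p\le\max(n,r^2)\,r^h$ rows.

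Sample the unvisited variables $y$ from $P$. Then sample $x,x'$ independently from $P(\cdot|y)$, and form

$$\xi=Y(x)P(x|y)^{s-1},\qquad\xi'=Y(x')P(x'|y)^{s-1}.$$

By (8) and $|P(y)^s|^2=P(y)$,

$$\mathbb E\,[\xi\xi'^*]=\sum_y\big(YP^s(\cdot,y)\big)\big(YP^s(\cdot,y)\big)^*,\qquad\mathbb E\,\|\xi\xi'^*\|^2\le p^2.$$

The partial trace of this expectation over the $h$ completed subtrees is $G_v$. Average independent copies to Frobenius accuracy $\zeta/\sqrt p$, project onto the positive semidefinite cone, and take the partial trace. The resulting trace norm error is at most $\zeta$.

All these second moments and inverse accuracies are polynomial in $M$. Use fresh samples for each estimate, and abort if pruning keeps more than $M$ members. By Chebyshev's inequality and a union bound, $M^{O(1)}$ samples make all estimates accurate with probability at least $0.9$.

### 5.4. The Frobenius Objective

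For the objective in (1), signatures have bounded dimension and the running time becomes polynomial.

**Theorem 6** *In the setting of Theorem 5, let $P$ be given by a hierarchical rank $K$ decomposition on $\mathcal D$. In deterministic time $\mathrm{poly}(K)\,(nd/(\epsilon\gamma))^{O(\epsilon^{-2})}$, one can find $Q\in\mathcal L$ with*

$$\|P-Q\|^2\le(1+\epsilon)\min_{Q'\in\mathcal L}\|P-Q'\|^2+\gamma\|P\|^2.$$

**Proof** Put $T=P/\|P\|$, $S=Q/\|P\|$, $r=\lceil9k/\epsilon^2\rceil$ and $\delta=\gamma/(Cd)$. The matrices $G_v$ can be computed exactly by contracting factors. By (2), Theorem 2 applies with $R=k$ and $\zeta=\delta'=0$. It suffices to list a model whose surrogate exceeds that of an optimal $Q_*$ by $O(d\delta)$. Comparison with the uniform distribution gives $\|P-Q_*\|\le\|P\|$, so $\|S_*\|\le2$.

Let $F_z$ be the columns of $F$, without padding, and let $f_z=\|F_z\|$. Call $F'$ *close* to $F$ if, for all $z,z'$,

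$$\|W_v(F_z-F'_z)\|=O(\delta)f_z,\qquad|\langle F_z,F_{z'}\rangle-\langle F'_z,F'_{z'}\rangle|=O(\delta)f_zf_{z'}.$$

Nonnegativity in (2) gives $f_z\|b(\cdot,z)\|\le\|Q\|$. A close replacement therefore changes $\Gamma Q$ by $O(\delta)\|Q\|$ and $\|Q\|^2$ by $O(\delta)\|Q\|^2$. Through $O(d)$ such replacements, $\|S\|$ stays bounded and $\sigma$ changes by $O(d\delta)$. We build the lists as follows.

*Hidden leaves.* Let $\eta=\delta n^{-d}$. List the CPTs whose conditionals are proportional to vectors of powers of $1+\delta$ in $[\eta,1]$. Raising the hidden CPT entries of $Q_*$ to at least $\eta$ and normalizing changes $Q_*$ by $O(d\eta)=O(d\delta)\|P\|$. Rounding the raised entries up to such powers before normalizing changes each entry of the result by a further factor $1\pm O(d\delta)$. Both steps change $\sigma$ by $O(d\delta)$.

*Observed leaves.* Here $f_z\ge n^{-1/2}$, so rounding to the grid with $g=\lceil n/\delta\rceil$ is a close replacement. Build tables row by row. Keep one for each vector of column sums and each cube of side $\delta/(rn^2)$ containing $(W_vF,F^\top F)$. These quantities are sums over rows, so the accumulated error in each entry is at most $\delta/(rn)$. Thus every grid CPT has a close representative.

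*Internal nodes.* Combine the children's lists in all pairs. Keep one partial model for each cube of side $\delta/r$ in the coordinates

$$\log f_z,\qquad W_vF_z/f_z,\qquad\langle F_z,F_{z'}\rangle/(f_zf_{z'}).$$

Members of one cube are close. Hidden CPT entries are at least $\eta/k^2$, so $|\log f_z|=O(d^2\log(n/\delta))$.

All coordinates are computed by contracting factors, and every list has size $(ndr/\delta)^{O(r)}$. Following $Q_*$ through the lists, as in Theorem 5, completes the proof. ■

## 6. Lower Bound

The statistical distances do not admit polynomial time. The randomized exponential time hypothesis implies that no bounded error algorithm decides 3-colorability of $N$-vertex graphs of maximum degree four in time $2^{o(N)}$ (Impagliazzo et al., 2001; see Cygan et al., 2017).

We start from the relation between coloring and matrix completion (Peeters, 1996). To simulate missing entries, we cover them by a matrix of constant nonnegative rank whose entries there are very large. Errors in such entries cost little in Hellinger distance.

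**Theorem 7** *Assume the randomized exponential time hypothesis. Fix $k\ge54$, let $c=\lfloor(k-3)/17\rfloor-1$, and fix $0<\alpha<1-1/c$. Let $\mathcal L$ be the class of non-homogeneous hidden Markov models with $d$ edges and $k$ hidden states. No algorithm solves the following problem with probability $0.9$ in time $\exp(o(\log^{c(1-\alpha)}d))$.*

*The input is a hidden Markov model $P$ on the same graph, with $\mathrm{polylog}(d)$ hidden and observed states, such that $\min_{\mathcal L}\mathrm{TV}(P,\cdot)\le2^{-\log^\alpha d}$. The output must be a model $Q\in\mathcal L$ with $H^2(P,Q)\le1/2$.*

Note that $c(1-\alpha)>1$. By (3), the theorem excludes, in either distance, the factor $\frac14 2^{\log^\alpha d}$ with additive error $\frac14$.

**Proof** Let $G$ have vertex set $V$ of large size $N$ and maximum degree four. For a large constant $C$, put

$$\kappa=\frac1{c(1-\alpha)}<1,\quad L=\lceil N^{1/c}\rceil,\quad\lambda=2^{\lceil CN^{\alpha\kappa}\rceil},\quad\mu=\lambda^{cL},\quad\eta=400k^2.$$

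*Construction.* Greedily give each vertex $j$ a type $\chi(j)\in\{1,\dots,17\}$, so that distinct vertices at distance at most two have different types. Give the vertices distinct codes in $\{1,\dots,L\}^c$. Append one coordinate to make each code $u(j)\in\mathbb Z^{c+1}$ sum to zero. Let $u(i,\tau)$ be the code of the vertex of type $\tau$ in the closed neighborhood of $i$, or zero if there is none.

Let $\mathcal Z$ be a set of $k-3$ new indices containing all $17(c+1)$ pairs $(\tau,l)$. For $z=(\tau,l)$ and $i,j\in V$, define

$$a_z(i)=\lambda^{u_l(i,\tau)},\qquad b_z(j)=\mathbf 1[\chi(j)=\tau]\,\lambda^{-u_l(j)}.$$

For the other $z$, let $a_z=1$ and $b_z=0$ on $V$. On $\mathcal Z$, set $a_z(z')=b_z(z')=\mu\mathbf 1[z=z']$. Define matrices indexed by $V\cup\mathcal Z$:

$$U=\sum_za_zb_z^\top,\qquad A=U+\eta\sum_{i\in V}e_ie_i^\top.$$

If $i,j\in V$ are equal or adjacent, each $a_z(i)b_z(j)$ is 0 or 1, and $U(i,j)=c+1$. Otherwise $u(i,\chi(j))-u(j)$ is a nonzero integer vector with sum zero. It has a positive coordinate, so $U(i,j)\ge\lambda$.

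*Colorable graphs.* Given color classes $V_1,V_2,V_3$, let $B=U+\eta\sum_h\mathbf 1_{V_h}\mathbf 1_{V_h}^\top$. This has nonnegative rank at most $k$. It differs from $A$ only at entries where $U\ge\lambda$, and there by $\eta$. Hence

$$\|\sqrt A-\sqrt B\|^2\le\xi:=N^2\eta^2/(4\lambda). \tag{9}$$

*Recovering a coloring.* Suppose that $B$ is a sum of $k$ nonnegative terms of rank at most one, and that $\|\sqrt A-\sqrt B\|\le1$. Then $B\le2A+2$ entrywise, and $B\ge A/4$ wherever $A\ge4$.

For each $z\in\mathcal Z$, some term $B_z$ has $B_z(z,z)\ge\mu^2/(4k)$. These terms are distinct. Indeed, a term serving both $z$ and $z'$ would force $B(z,z')B(z',z)\ge\mu^4/(16k^2)>4$, whereas $A(z,z')=A(z',z)=0$. For $i\in V$, the bounds $\mu^{-1}\le a_z(i)\le\mu$ give

$$B_z(i,i)=\frac{B_z(i,z)B_z(z,i)}{B_z(z,z)}\le\frac{4k}{\mu^2}\cdot4\mu a_z(i)\cdot(2\mu b_z(i)+2)\le64k.$$

Since $B(i,i)\ge100k^2$, one of the three remaining terms is at least $12k^2$ at $(i,i)$. Color $i$ by that term. Adjacent vertices of the same color would give $B(i,j)B(j,i)\ge144k^4$. But both entries are at most $2c+4\le2k$. So the coloring is proper.

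*Amplification.* Let $Z$ be the sum of the entries of $A$, and let $P_1=A/Z$. For a distribution $Q_1$ on pairs, put $\rho(Q_1)=\sum\sqrt{P_1Q_1}$. Then

$$\min_{a\ge0}\|\sqrt A-\sqrt{aQ_1}\|^2=Z\big(1-\rho(Q_1)^2\big). \tag{10}$$

Let $P=P_1^{\otimes m}$ with $m=\lceil5Z\rceil$. This is a hidden Markov model with $d=4m-1$ edges and $N+k-3$ hidden and observed states. Since $\mu^2\le Z=O(N^2\mu^2)$, we have $\log d=\Theta(L\log\lambda)=\Theta(CN^\kappa)$.

If $G$ is colorable, normalize the matrix in (9) to a distribution $Q_1$. It is a mixture of $k$ products, so $Q_1^{\otimes m}\in\mathcal L$. By (3), (9) and (10),

$$\mathrm{TV}(P,Q_1^{\otimes m})\le\sqrt{1-\rho(Q_1)^{2m}}\le\sqrt{6\xi}\le2^{-\log^\alpha d}.$$

The last step holds for large $C$, because $\log^\alpha d=O(C^\alpha N^{\alpha\kappa})$.

If $G$ is not colorable, the recovery argument and (10) give $\rho(Q_1)^2\le1-1/Z$ for every mixture $Q_1$ of $k$ products. Under any $Q\in\mathcal L$, the law of each pair given the earlier pairs is such a mixture. Summing out the pairs from last to first gives

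$$\sum\sqrt{PQ}\le(1-1/Z)^{m/2}\le e^{-5/2}.$$

Thus $\mathrm{TV}(P,Q)>0.91$ for all $Q\in\mathcal L$.

*Decision.* Run the supposed algorithm on $P$ for its allotted time, and reject if it returns no valid model. If $G$ is colorable, then with probability $0.9$ its output has $\mathrm{TV}\le\sqrt3/2<0.87$ by (3). We distinguish the two cases by sampling, using $\mathrm{TV}=\mathbb E_{x\sim P}(1-Q(x)/P(x))_+$. The total time is $\mathrm{poly}(d)\exp(o(\log^{1/\kappa}d))=2^{o(N)}$, a contradiction. ■

**The role of the prescribed model class.** For Hellinger distance, this cost disappears if other outputs are allowed. For hidden Markov models, $h\le1$ in §5.3, so step 1 of Algorithm 1 alone takes polynomial time. Let $\hat a$ be its estimate of $a=\Gamma\sqrt P$, and let $\Psi=\Gamma^*\hat a$. The distribution $\widetilde P=|\Psi|^2/\|\Psi\|^2$ satisfies

$$1-H^2(P,\widetilde P)\ge|\langle a,\hat a\rangle|/\|\hat a\|\ge\|a\|-2\delta\ge1-\Sigma(Q_*)-2\delta.$$

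If $\Psi=0$, then $\|a\|\le\delta$ and any distribution satisfies the final bound. So the accuracy of Theorem 5(a) is attainable in polynomial time outside $\mathcal L$, while Theorem 7 rules this out inside $\mathcal L$.

## 7. Conclusions

For a fixed number of hidden states, any distribution can be reduced to a nearly optimal latent tree graphical model, or to a nearly optimal network of bounded width. This takes polynomial time in Frobenius norm. In Hellinger and total variation distance the complexity is $\exp(\log^{\Theta(k)}d)$, assuming the randomized exponential time hypothesis. Our total variation guarantee is additive. We leave open a relative guarantee like Theorem 5(a) for that distance, as well as the complexity for small $k$.
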